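# Limits of Classical Approximation for the Frequency-Domain Quadratic-Exponential Cost of Linear Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequency-domain integral $\Upsilon(\theta)$ which Vladimirov, Petersen and James associated with the quadratic-exponential cost of a stable open quantum harmonic oscillator with $n$ variables and vacuum inputs. We compare it with the classical $\mathcal H_\infty$-entropy $V(\theta)$ and the scaled mean square cost $L(\theta)$. For risk sensitivity parameters $\theta$ below the classical threshold $\theta_0$, we prove that $L\le\Upsilon\le V\le\pi nL$. In particular, $\Upsilon\ge V/(\pi n)$, and we show that the constant $\pi$ is optimal. The linear bound on $\Upsilon/L$ fails just above $\theta_0$: for large $n$, we construct oscillators with $\Upsilon\ge c_0n^2L$ at an admissible $\theta\le(1+1/n)\theta_0$. For these oscillators, a classical system with comparable mean square cost needs at least a constant multiple of $n^2$ states to reproduce $\Upsilon$ within a constant factor. We also prove that $\Upsilon\le e^{O(n)}L$ for all admissible $\theta$.

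## 1. Introduction

The quadratic-exponential functional (QEF) is a risk-sensitive performance criterion for linear quantum stochastic systems. Its classical prototype has a growth rate given by the $\mathcal H_\infty$-entropy $V(\theta)$ (Mustafa and Glover, 1990), which is the logarithmic integral of a rational function. For open quantum harmonic oscillators (OQHOs), Vladimirov, Petersen and James (2019) obtained a corresponding integral $\Upsilon(\theta)$, which we call the QEF rate. They observed that $\Upsilon(\theta)<V(\theta)$ for small $\theta>0$. They also pointed out that the trigonometric functions in the quantum integrand obstruct the usual residue calculus, and called for new factorization techniques.

The formula was later extended to stationary Gaussian quantum processes (Vladimirov, Petersen and James, 2021). Vladimirov and Petersen (2022) represented $\Upsilon$ as the entropy of an infinite cascade of classical systems and approximated it by truncation. This method has since been applied to coherent control (Vladimirov and Petersen, 2023). To our knowledge, these works leave two questions open. How far can $\Upsilon$ be from its classical counterparts for an oscillator of given order $n$? How large must a classical system be in order to replace the oscillator?

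We answer the first question, with the optimal leading constant, for $\theta$ below the classical threshold $\theta_0$. In this range, $V/\Upsilon$ and $\Upsilon/L$ lie between $1$ and $\pi n$, where $L(\theta)=\theta\Upsilon'(0)$ is the scaled mean square cost. Each ratio can reach $\pi n-O(\ln^2n)$. The elementary estimate $V\le L/(1-\theta/\theta_0)$ gives no bound that is uniform on this range.

We then show that the nonrational structure of the integrand changes the order of growth. For large $n$, the ratio $\Upsilon/L$ can exceed a constant multiple of $n^2$ at an admissible $\theta\le(1+1/n)\theta_0$. This gives a quadratic lower bound for the second question, for classical systems whose mean square cost is comparable with that of the oscillator. Our upper bound for $\Upsilon/L$ over all admissible $\theta$ is exponential, so the exact order of growth in this larger range remains open.

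All the results concern the frequency-domain integral. Its identification with a limit of finite-horizon costs, stated in the works cited above, is neither used nor re-examined here. The examples are worst-case constructions, with $\theta$ close to the relevant threshold.

Section 2 describes the systems and costs. Section 3 proves the bounds in the classical range, and Section 4 shows that they are sharp. Section 5 develops a cancellation mechanism, which Section 6 uses for the quadratic example. Section 7 gives the general upper bound, and Section 8 concludes.

## 2. Open quantum harmonic oscillators and cost rates

An OQHO of even order $n$ has a vector $X$ of self-adjoint variables with $[X,X^{\rm T}]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. Its dynamics are

$$
{\rm d}X=AX{\rm d}t+B{\rm d}W,\qquad A=2\Theta(R+M^{\rm T}JM),\qquad B=2\Theta M^{\rm T}. \tag{1}
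$$

Here, $W$ is a quantum Wiener process of even dimension $m$ in the vacuum state, the matrices $R=R^{\rm T}$ and $M$ are real, and $J=\mathbf J\otimes I_{m/2}$ with $\mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The QEF is $\mathbf E\exp(\frac\theta2\int_0^TX^{\rm T}\Pi X{\rm d}t)$. We call the OQHO *regular* if $A$ is Hurwitz, $\Pi\succ0$ and $\det(BJB^{\rm T})\ne0$. These are the assumptions of Vladimirov, Petersen and James (2019).

More generally, a *system* of order $n$ will mean a real triple $(A,B,C)$, where $A$ is a Hurwitz matrix of order $n$ and $B$ has an even number of columns. A regular OQHO is a system with $C=\sqrt\Pi$. For any system, put

$$
F(s):=C(sI-A)^{-1}B,\qquad \Phi(\lambda):=F(i\lambda)F(i\lambda)^*,\qquad H(\lambda):=iF(i\lambda)JF(i\lambda)^* .
$$

Thus $H=i\Psi$, where $\Psi$ is the Fourier transform of the commutator kernel. The matrices $\Phi,H$ are Hermitian, and $\Phi\succeq\pm H$. Define

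$$
D_\theta:=\cosh(\theta H)-\Phi\frac{\sinh(\theta H)}{H},\qquad
d_\theta:=\det D_\theta=\det\cosh(\theta H)\,\det\Big(I-\Phi\frac{\tanh(\theta H)}H\Big), \tag{2}
$$

with the quotients extended by continuity. A parameter $\theta>0$ is *admissible* if

$$
\sup_{\lambda\in\mathbb R}\lambda_{\max}\Big(\Phi\frac{\tanh(\theta H)}H\Big)<1 .
$$

This is the spectral condition of the cited works. The matrix $\tanh(\theta H)/H$ increases with $\theta$, and $\Phi$ vanishes at infinity. Hence, $\theta$ is admissible if and only if $d_t(\lambda)>0$ for all $t\in[0,\theta]$ and $\lambda\in\mathbb R$. Since $\tanh(\theta H)/H\preceq\theta I$, every $\theta<\theta_0:=\|F\|_\infty^{-2}$ is admissible.

The three quantities to be compared are

$$
\Upsilon(\theta):=-\frac1{4\pi}\int_{\mathbb R}\ln d_\theta\,{\rm d}\lambda,\qquad
V(\theta):=-\frac1{4\pi}\int_{\mathbb R}\ln\det(I-\theta\Phi)\,{\rm d}\lambda,\qquad
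L(\theta):=\frac\theta{4\pi}\int_{\mathbb R}{\rm Tr}\,\Phi\,{\rm d}\lambda .
$$

The first is defined for admissible $\theta$, and the second for $\theta<\theta_0$.

**Lemma 1.** Let $\Phi\succeq\pm H$ be Hermitian matrices with $d_t>0$ for $t\in[0,\theta]$. Then $-\ln d_t$ is convex on this interval, and $-\ln d_\theta\ge\theta\,{\rm Tr}\,\Phi$. If $\theta\Phi\prec I$, then also $d_\theta\ge\det(I-\theta\Phi)\ge1-\theta\,{\rm Tr}\,\Phi$. $\square$

*Proof.* We use the Riccati equation of Vladimirov, Petersen and James (2019, Theorem 2). Since $D_t''=D_tH^2$, the matrix $U:=-D_t^{-1}D_t'$ satisfies $U'=U^2-H^2$ and $U(0)=\Phi$. It is therefore Hermitian, and

$$
(U\pm H)'=\tfrac12(U\mp H)(U\pm H)+\tfrac12(U\pm H)(U\mp H).
$$

So $U\pm H$ is congruent to $\Phi\pm H\succeq0$, whence ${\rm Tr}\,U'={\rm Tr}((U+H)(U-H))\ge0$. As $(-\ln d_t)'={\rm Tr}\,U$, the first two assertions follow. The last follows from (2), from $\cosh(\theta H)\succeq I$ and $\tanh(\theta H)/H\preceq\theta I$, and from $\prod(1-a_j)\ge1-\sum a_j$ for $a_j\in[0,1]$. $\blacksquare$

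The next lemma allows examples to be constructed without regard to physical realizability.

**Lemma 2.** Let $n$ be even, and let $\theta$ be admissible for a system of order at most $n$ with $F\ne0$. Then there are regular OQHOs of order $n$ for which $\theta$ is admissible and $\theta_0$, $\sup\|H\|$, $L(\theta)$, $\Upsilon(\theta)$ are arbitrarily close to their values for this system. The same holds for $V(\theta)$ if $\theta<\theta_0$. $\square$

*Proof.* Add decoupled stable states to reach order $n$. Replacing $C$ with $\sqrt{C^{\rm T}C}$ changes the pair $(\Phi,H)$ only by a unitary equivalence and zero blocks, so it preserves all the quantities involved. Now take $\Pi=C^{\rm T}C+\delta I$ with a small $\delta>0$.

Add $2n$ input channels with the gain matrix $\delta[I_n\ \ S]$, where $\|S\|\le1$, and reorder the channels to retain the form of $J$. This adds $\delta^2(S^{\rm T}-S)$ to $BJB^{\rm T}$. The equation

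$$
A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0
$$

defines a linear bijection $BJB^{\rm T}\mapsto\Theta$ of the antisymmetric matrices. Since $n$ is even, both matrices are nonsingular for generic $S$. Then (1) holds with

$$
M^{\rm T}=\tfrac12\Theta^{-1}B,\qquad R=\tfrac14(\Theta^{-1}A-A^{\rm T}\Theta^{-1}).
$$

As $\delta\to0$, the functions $\Phi,H$ converge uniformly and are uniformly $O(\lambda^{-2})$ at infinity. Admissibility is therefore retained, and the integrals converge by dominated convergence. $\blacksquare$

## 3. Lower bound for the QEF rate in the classical range

We first bound the logarithmic integral of a rational function. The proof uses a classical type of estimate for domains with boundary on the real line, familiar from Levin's theory of subharmonic majorants (see Eremenko and Yuditskii, 2012). A related use of Green functions appears in Borwein, Rakhmanov and Saff (1996). Below, $|E|$ is the Lebesgue measure of $E$.

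**Lemma 3.** Let $r$ be a rational function of degree at most $k$ with $|r(\infty)|<1$, and let $E:=\{x\in\mathbb R:|r(x)|>1\}$. Then

$$
\int_E\ln|r(x)|\,{\rm d}x\le\frac\pi2k|E|. \tag{3}
$$

Consequently, if $d$ is rational of degree at most $2k$, with $0\le d\le1$ on $\mathbb R$ and $d(\infty)=1$, then

$$
-\int_{\mathbb R}\ln d\le\pi k\int_{\mathbb R}(1-d). \tag{4}
$$

$\square$

*Proof.* We may assume that $E$ is nonempty. After adding finitely many points, it is a finite union of bounded open intervals with disjoint closures. Let $g$ be the Green function of $\Omega:=\mathbb C\setminus(\mathbb R\setminus E)$, with singularity $-\ln|z-z'|$. The poles $z_j$ of $r$ lie in $\Omega$, and $|r|\le1$ on its boundary. By the maximum principle, $\ln|r|\le\sum_jg(\cdot,z_j)$. It thus suffices to prove that

$$
u(z):=\int_Eg(x,z)\,{\rm d}x\le\frac\pi2|E|. \tag{5}
$$

The domain $\Omega$ is regular for the Dirichlet problem, and the measure in (5) has bounded density. Hence, $u$ extends continuously by zero to the Riemann sphere. In $\Omega$, we have $\Delta u=-2\pi\,{\rm d}x|_E$, so $u+\pi|{\rm Im}\,z|$ is harmonic there.

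For ${\rm Im}\,z>0$, put

$$
\zeta(z):=\frac12\int_E\frac{{\rm d}x}{x-z},\qquad \omega(z):=-\frac{|E|}{2\sinh\zeta(z)} .
$$

Since $0<{\rm Im}\,\zeta<\pi/2$, the function $\omega$ maps the upper half-plane into itself. Also, $\omega(z)/z\to1$ at infinity. The Nevanlinna representation therefore gives $v:={\rm Im}\,\omega\ge{\rm Im}\,z$.

On $E$, we have ${\rm Im}\,\zeta=\pi/2$, so $\omega=i|E|/(2\cosh{\rm Re}\,\zeta)$ is purely imaginary. By reflection, the even extension of $v$ is harmonic in $\Omega$, and $v\le|E|/2$ on $E$.

The harmonic function $u+\pi|{\rm Im}\,z|-\pi v$ is at most $u$, which vanishes on the boundary of $\Omega$. It is therefore nonpositive. This proves (5) on $E$, and the maximum principle in each half-plane proves it everywhere.

For (4), apply (3) to $\rho/t$, where $\rho:=1/d-1$ and $t>0$, and integrate against $(1+t)^{-2}{\rm d}t$. The result follows from

$$
\int_0^\rho\frac{\ln(\rho/t)}{(1+t)^2}{\rm d}t=\ln(1+\rho)=-\ln d,\qquad \int_0^\rho\frac{{\rm d}t}{(1+t)^2}=1-d.\qquad\blacksquare
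$$

**Theorem 1.** For every system of order $n$, in particular for every regular OQHO, and every $0<\theta<\theta_0$,

$$
L(\theta)\le\Upsilon(\theta)\le V(\theta)\le\pi nL(\theta).
$$

Hence, $\Upsilon(\theta)\ge V(\theta)/(\pi n)$. $\square$

*Proof.* The first two inequalities follow from Lemma 1. The function $I-\theta F(s)F(-s)^{\rm T}$ has a realization of order $2n$ with identity feedthrough. Therefore, $d:=\det(I-\theta\Phi)$ is rational of degree at most $2n$. Since $0<d\le1$ and $1-d\le\theta\,{\rm Tr}\,\Phi$, the last inequality follows from (4). $\blacksquare$

## 4. Sharpness of the lower bound

To make $V/\Upsilon$ large, we take for $\Phi$ the spectral density of an inverse Chebyshev filter. We then make $H/\Phi$ close to ${\rm sign}\,\lambda$ on its pass band by a variant of the rational approximation of Newman (1964).

**Theorem 2.** There is an absolute constant $c$ with the following property. For every sufficiently large even $n$, there are a regular OQHO of order $n$ and $\theta\in(0,\theta_0)$ such that

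$$
V(\theta)\ge(\pi n-c\ln^2n)\,\Upsilon(\theta).
$$

There is another such pair for which $\Upsilon(\theta)\ge(\pi n-c\ln^2n)L(\theta)$. $\square$

*Proof.* Let $k:=\lceil2\log_2n\rceil$ and $\nu:=n-1-k(k+1)$, which is odd. With $T_\nu$ the Chebyshev polynomial, put

$$
\rho(\lambda):=\nu^{-4}T_\nu(1/\lambda)^2,\qquad p(\lambda):=\prod_{j=0}^k(\lambda+2^{-j})^k .
$$

Let $p_{\rm e},p_{\rm o}$ be the even and odd parts of $p$. Spectral factorization gives a real stable strictly proper $f$ of order $\nu$ with $|f(i\lambda)|^2=\rho/(1+\rho)$. It also gives a real Hurwitz polynomial $\Delta$ with $|\Delta(i\lambda)|^2=p_{\rm e}^2+p_{\rm o}^2$. The formula

$$
F(i\lambda):=\frac{f(i\lambda)}{\Delta(i\lambda)}\,[\,p_{\rm e}(\lambda)\ \ \ ip_{\rm o}(\lambda)\,]
$$

defines a real system of order at most $n-1$, with $\theta_0=1$ and

$$
\Phi=\frac\rho{1+\rho},\qquad H=\sigma\Phi,\qquad \sigma(\lambda):=\frac{p(\lambda)^2-p(-\lambda)^2}{p(\lambda)^2+p(-\lambda)^2}.
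$$

We have $T_\nu(t)\ge\frac12e^{\nu\,{\rm arcosh}\,t}$ for $t\ge1$, and $\int_0^1{\rm arcosh}(1/\lambda){\rm d}\lambda=\pi/2$. Hence,

$$
\lim_{\theta\uparrow1}4\pi V(\theta)=\int_{\mathbb R}\ln(1+\rho)\ge2\pi\nu-2\ln(4\nu^4). \tag{6}
$$

To estimate $\Upsilon$, write $\cosh\sigma-\sigma^{-1}\sinh\sigma=\sum_{j\ge1}a_j\sigma^{2j}$. Here, $a_j>0$, $e\sum a_j=1$ and $e\sum2ja_j=(e^2-3)/2<3$. By the weighted inequality of arithmetic and geometric means, the series is at least $|\sigma|^3/e$. By Lemma 1, the function $t\mapsto-\ln(\cosh t\sigma-\sigma^{-1}\sinh t\sigma)$ is convex on $[0,1]$ for $\sigma\ne0$. Evaluating it at $t=\theta\Phi$ gives

$$
-\ln d_\theta\le\Phi\,(1-3\ln|\sigma|),\qquad\theta<1 .
$$

For $\lambda>0$, the ratio $|p(-\lambda)/p(\lambda)|$ is at most $|1-\lambda|/(1+\lambda)$, so $\sigma\ge\min(\lambda,1/\lambda)$. On $[2^{-k},1]$, this ratio is at most $3^{-k}$. Therefore, $-\int_0^1\ln\sigma=O(k2^{-k})=O(1/n)$.

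For $|\lambda|>1$, we have $\Phi\le(\nu\lambda)^{-2}$, because $|T_\nu(t)|\le\nu|t|$ on $[-1,1]$ for odd $\nu$. It follows that

$$
4\pi L(\theta)\le4\pi\Upsilon(\theta)\le2+O(1/n),\qquad\theta<1. \tag{7}
$$

The first assertion follows from (6), (7) and Lemma 2 by taking $\theta$ close to $1$. For the second, use $F=[f\ \ 0]$ instead. This leaves $L$ and $V$ unchanged and makes $H=0$, so that $\Upsilon=V$. Lemma 2 applies again. $\blacksquare$

## 5. Cancellation by a chain of modes

The bound of Theorem 1 comes from the degree $2n$ of the classical determinant. We now show that the matrix exponential in the quantum determinant can cancel quadratically many Taylor coefficients. A filter of order $N$ produces a scalar spectral density $h$, which acts at one end of a chain of $O(\ell)$ modes. The exponential of the chain gives separate access to $h,h^2,\ldots,h^\ell$. Each power can be multiplied by its own polynomial of degree less than $N$, while the total order stays $O(N+\ell)$.

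Let $\phi(z):=(e^z-1)/z$. Let $G$ be the semi-infinite tridiagonal matrix, indexed by $j\ge0$, with $2$ on the diagonal and $1$ next to it, so that $0\preceq G\preceq4I$. Let $P:=e_0e_0^{\rm T}$, where $e_0$ is the first basis vector. For a polynomial $Q(y)=\sum Q_jy^j$, put

$$
\mu_k(Q):=\sum_j\frac{Q_j}{(j+k+1)!}.
$$

**Lemma 4.** Let $0<b\le\frac1{20}$ and $0\le h\le\frac1{20}$. For a real polynomial $q=\sum q_jy^j$, let $w:=(q_jb^{-j})_{j\ge0}$. Then

$$
w^{\rm T}\big(\phi(bG+hP)-\phi(bG)\big)w=\sum_{k\ge1}\mu_k(q^2)z_k,\qquad z_k:=\sum_{j=0}^{k-1}\omega_jh^{k-j}, \tag{8}
$$

where $\sum_j\omega_jy^j:=e^{2b+b^2y}(1-by)/(1+by)$. $\square$

*Proof.* Put $z=(1+by)^2/y$. As $y$ traverses the unit circle clockwise, $z$ traverses counterclockwise an ellipse enclosing $[0,4b+h]$. Direct substitution gives $(z-bG)^{-1}e_0=(y(by)^j)_{j\ge0}$. By the rank-one resolvent formula,

$$
w^{\rm T}\big((z-bG-hP)^{-1}-(z-bG)^{-1}\big)w=\frac{hy^2q(y)^2}{1-hy}.
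$$

Since $\frac{{\rm d}z}z=-\frac{1-by}{1+by}\frac{{\rm d}y}y$, the left-hand side of (8) equals the counterclockwise integral

$$
\frac1{2\pi i}\oint_{|y|=1}\big(e^{1/y}e^{2b+b^2y}-1\big)\,\frac{1-by}{1+by}\,\frac{hy^2q(y)^2}{1-hy}\,\frac{{\rm d}y}y .
$$

The term with $-1$ is holomorphic in the unit disc and contributes nothing. Expanding the other term gives (8), because the constant term of $e^{1/y}y^j$ is $1/j!$. $\blacksquare$

Majorizing the power series in $b$ shows that

$$
|\omega_0-1|\le3b,\qquad|\omega_j|\le3b^j. \tag{9}
$$

The same bounds hold in norm when $b$ is an element of a Banach algebra with norm at most $\frac1{20}$.

**Lemma 5.** For every even $K\ge2$, there are real polynomials $q_1,q_2,Y_1,\ldots,Y_K$ of degree at most $K$, with coefficients bounded by $K^{O(K)}$, such that $Q:=1+q_1^2+q_2^2$ satisfies $Q(0)\ge2$ and

$$
\mu_j(Q)=0,\qquad\mu_j(Y_k)=\delta_{jk},\qquad1\le j,k\le K.\qquad\square
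$$

*Proof.* Let $p_j(t):=\prod_{s=j+2}^{K+1}(t+s)$, which has degree $K-j$. Consider the generalized Bessel polynomial (cf. Krall and Frink, 1949)

$$
Q(y):=\int_0^\infty t^{K+1}(1-ty)^Ke^{-t}{\rm d}t=\sum_{s=0}^K(-1)^s\binom Ks(s+K+1)!\,y^s .
$$

Then $\mu_j(Q)=\sum_s(-1)^s\binom Ksp_j(s)=0$ for $1\le j\le K$, being a $K$th difference of a polynomial of smaller degree.

Under the gamma distribution with shape $K+2$, the mean of $(1-ty)^2$ is at least $1/(K+3)$ for every real $y$. Jensen's inequality gives

$$
Q(y)\ge(K+1)!\,(K+3)^{-K/2}\ge1,
$$

where the last step pairs the factors $s$ and $K+3-s$ of the factorial. Hence, $Q-1$ is a sum of two squares $q_1^2+q_2^2$. On $[-1,1]$, the polynomials $q_1,q_2$ are bounded by $K^{O(K)}$, and so their coefficients have a bound of the same form. Also, $Q(0)=(K+1)!\ge2$.

The polynomials $p_K,\ldots,p_1$ form the Newton basis for the nodes $-K-1,-K,\ldots,-2$. Expand the Lagrange polynomials $l_s$ for the nodes $s=0,\ldots,K-1$ as $l_s=\sum_kc_{ks}p_k$. The coefficients are divided differences of $l_s$ at consecutive integers in $[-K-1,-2]$, so $|c_{ks}|\le2(2K)^K$. The interpolation identity $p_j=\sum_sp_j(s)l_s$ gives $\sum_sc_{ks}p_j(s)=\delta_{jk}$. Thus $Y_k(y):=\sum_sc_{ks}(s+K+1)!\,y^s$ has the required properties. $\blacksquare$

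Let $\mathcal A$ be the Banach algebra of real even power series $f=\sum f_jx^j$ with $\|f\|_1:=\sum|f_j|<\infty$. A function on $\mathbb R$ is said to belong to $\mathcal A$ if its restriction to $[-1,1]$ does. A *density of order $k$* is a real symmetric matrix function $\Gamma(x)=F_1(ix)F_1(ix)^*$, where $F_1$ is real, stable, strictly proper and of order at most $k$.

**Lemma 6.** There are absolute constants $c_1,\ell_0$ with the following property. Let $N\ge\ell\ge\ell_0$ be integers, with $N$ even. Suppose $f\in\mathcal A$ is nonnegative on $\mathbb R$ and $\|f\|_1\le\ell^{-c_1\ell}$. Then there are a density $\Gamma$ of order $O(N)$, an even real polynomial vector $p$, and an even polynomial $r\ge0$ with $2\deg p<\deg r=O(N)$, such that the following hold for $\widetilde f:=f+r-p^{\rm T}\phi(\Gamma)p$:

(a) $\widetilde f\in x^{N\ell}\mathcal A$ and $\|\widetilde f\|_1\le1$;

(b) $\widetilde f\ge0$ on $\mathbb R$;

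(c) $\sup_{\mathbb R}\|\Gamma\|\le\ell^{-3}$ and $\int_{\mathbb R}\big({\rm Tr}\,\Gamma+\frac{|p|^2}{1+r}\big){\rm d}x\le\ell^{-3}$. $\square$

*Proof.* Put

$$
K:=10\ell,\qquad\eta:=\ell^{-c},\qquad\kappa:=\eta^{5\ell},\qquad\epsilon:=\kappa/\sqrt\eta,\qquad c_1:=105c .
$$

Write $\alpha\lesssim\beta$ if $\alpha\le\ell^{O(\ell)}\beta$, with an absolute implied constant independent of $c$. The constant $c\ge100$ is chosen so that each of the finitely many such factors below is at most $\eta^{-\ell}$. Then $\ell_0$ is taken sufficiently large.

*Step 1: the chain.* Define

$$
\xi:=x^N,\qquad u:=\frac{\xi}{1+\xi^2/(16\ell)},\qquad h:=\eta u,\qquad b:=\frac{\eta^2}{2+x^2}.
$$

Then $0\le u\le2\sqrt\ell$ on $\mathbb R$, $\|b\|_1=\eta^2$ and $\|1/b\|_1=3\eta^{-2}$. Moreover,

$$
\|u^k-\xi^k\|_1\le\big(1-\tfrac1{16\ell}\big)^{-\ell}-1\le\tfrac1{15},\qquad0\le k\le\ell. \tag{10}
$$

Let $G_0$ be the section of $G$ on the indices $0,\ldots,6K$, with $P$ restricted likewise, and put $\Gamma:=I_3\otimes(bG_0+hP)$. The functions $b$ and $h$ have scalar spectral factors of orders $1$ and $N$, and $P$ has rank one. So $\Gamma$ is a density of order $3(6K+1+N)$.

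The unknown is an even polynomial $\tau$ of degree less than $N\ell$ with $\|\tau\|_1\le3\kappa$. Write $\tau=\sum_{k=0}^{\ell-1}\tau_k\xi^k$ with $\deg\tau_k<N$, so that $\|\tau\|_1=\sum_{k<\ell}\|\tau_k\|_1$. Set $\tau_\ell:=-\epsilon$. Using Lemma 5, put

$$
Y:=\sum_{k=1}^\ell\eta^{-k}\tau_k(x)Y_k(y),\qquad q_3:=1+Y/2 .
$$

Let $w(x)$ be obtained by stacking the three vectors of length $6K+1$ associated with $q_1,q_2,q_3$ as in Lemma 4. The coefficients of $Y$, as a polynomial in $y$, have total norm $\lesssim\epsilon\eta^{-\ell}\le1$. The entries of $w$ are even polynomials in $x$ of degree at most $N+2K\le21N$, with total norm $\lesssim\eta^{-2K}$.

With $\phi_{5K}$ the Taylor polynomial of $\phi$ of degree $5K$, define

$$
\rho:=w^{\rm T}(I_3\otimes\phi_{5K}(bG_0))w,\qquad
\mathcal E:=w^{\rm T}\phi(\Gamma)w-\rho-\sum_{k=1}^\ell\tau_ku^k .
$$

Note that $\rho\ge|w|^2\ge Q(0)-1\ge1$ on $\mathbb R$.

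*Step 2: the error.* With $v:=\max(1,u)^\ell$, we claim that

$$
\|\mathcal E\|_1\le\kappa/2,\qquad|\mathcal E(x)|\le\kappa v\xi^{42}\quad\text{for }|x|\ge1. \tag{11}
$$

Since $q_1^2+q_2^2+q_3^2=Q+Y+Y^2/4$, Lemmas 4 and 5 give

$$
\mathcal E=\sum_{k=1}^\ell\tau_k(\eta^{-k}z_k-u^k)+\sum_{k>K}\mu_k(Q+Y)z_k+\frac14\sum_{k\ge1}\mu_k(Y^2)z_k+\mathcal E_0, \tag{12}
$$

where $\mathcal E_0$ accounts for the truncations of $G$ and $\phi$.

In the first sum,

$$
\eta^{-k}z_k-u^k=(\omega_0-1)u^k+\sum_{j=1}^{k-1}\omega_j\eta^{-j}u^{k-j}.
$$

By (9) and (10), this is $O(\eta)$ in norm and $O(\eta)v$ pointwise, with absolute constants. The first sum in (12) therefore has norm $O(\eta\epsilon)=O(\sqrt\eta)\kappa$. For $|x|\ge1$, it is $O(\sqrt\eta)\kappa v\xi$.

By (9), both $\|z_k\|_1$ and $\sup_{\mathbb R}|z_k|$ are at most $6(2\sqrt\ell\eta)^k$. The second and third sums thus have norms $\lesssim\eta^{10\ell}$ and $\lesssim\epsilon^2\eta^{-2\ell}=\eta^{8\ell-1}$, respectively.

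The three parts of $w$ are supported on indices at most $K$. Hence, the powers of $bG+hP$ and $bG$ up to order $5K$ give the same quadratic forms as their finite sections. Only higher powers contribute to $\mathcal E_0$. The entries of the $j$th powers are bounded by $(3\sqrt\ell\eta)^j$, in norm and pointwise. So $\|\mathcal E_0\|_1\lesssim\eta^{5K-4K}=\eta^{10\ell}$.

For $|x|\ge1$, the estimates of the last three terms in (12) hold pointwise with an extra factor $\xi^{42}$, which bounds the growth of the polynomials involved. This proves (11).

*Step 3: cancellation.* Put

$$
\gamma:=\eta^{100\ell}(2+x^2)^{5K},\qquad p:=\sqrt\gamma\,w,\qquad r:=\gamma(\rho-\tau_0+\kappa\xi^{200}).
$$

Both $p$ and $r$ are even polynomials, and $2\deg p\le10K+42N<10K+200N=\deg r$. Since $\rho\ge1$ and $|\tau_0|\le3\kappa\max(1,\xi)$,

$$
r\ge\tfrac12\gamma(1+\kappa\xi^{200}). \tag{13}
$$

By the definition of $\mathcal E$,

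$$
\widetilde f/\gamma=\epsilon u^\ell+Z,\qquad Z:=f/\gamma+\kappa\xi^{200}-\sum_{k=0}^{\ell-1}\tau_ku^k-\mathcal E. \tag{14}
$$

The hypothesis on $f$ gives $\|f/\gamma\|_1\le\kappa$. Together with (10) and (11), this yields

$$
\|\tau+Z\|_1\le\kappa+\kappa+\kappa/5+\kappa/2<3\kappa .
$$

Send $\tau$ to the part of $\tau+Z$ of degree less than $N\ell$. This map is quadratic in $\tau$ and takes the finite-dimensional ball $\|\tau\|_1\le3\kappa$ into itself. By Brouwer's theorem, it has a fixed point, which we now use. For this $\tau$, we have $Z\in x^{N\ell}\mathcal A$ and $\|Z\|_1\le6\kappa$. Since $\|\gamma\|_1\le1$, assertion (a) follows from (14).

*Step 4: positivity.* For $|x|\le1$, we have $u^\ell\ge\frac{15}{16}\xi^\ell$ and $|Z|\le6\kappa\xi^\ell$, so $\widetilde f\ge0$. For $|x|\ge1$, the relations (11), (14) and $f\ge0$ give

$$
\widetilde f/\gamma\ge\epsilon u^\ell+\kappa\xi^{200}-4\kappa v\xi^{42}.
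$$

If $\xi\ge16\ell$, then $v=1$, and the second term dominates the third. If $1\le\xi\le16\ell$, then $u\ge16\ell/(16\ell+1)$, so $u^\ell\ge\frac{15}{16}v$. The first term then dominates the third, because $\frac{15}{16}\eta^{-1/2}\ge4(16\ell)^{42}$. This proves (b).

*Step 5: size.* Since $u\le16\ell\min(1,x^{-2})$, both $\sup\|\Gamma\|$ and $\int{\rm Tr}\,\Gamma$ are $O(\ell\eta)$. By (13),

$$
\frac{|p|^2}{1+r}\le\frac{|p|^2}{2\sqrt r}\le\frac{\sqrt\gamma\,|w|^2}{\sqrt\kappa\max(1,\xi)^{100}}\lesssim\frac{\eta^{50\ell-40\ell-5\ell/2}}{\max(1,\xi)^{8}} .
$$

Integration gives (c). $\blacksquare$

## 6. QEF rate beyond the classical threshold

Lemma 6 needs a function which is already very small. We therefore apply it twice, with the first application preparing the input for the second.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. For every sufficiently large even $n$, there are a regular OQHO of order $n$ and an admissible $\theta$ such that

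$$
\Upsilon(\theta)\ge c_0n^2L(\theta),\qquad\theta\le(1+1/n)\theta_0,\qquad\theta\sup_\lambda\|H(\lambda)\|\le1/n.\qquad\square
$$

*Proof.* Let $N$ be large and even, and put $f_0(\lambda):=\lambda^{2N}$. In the variable $x=2\lambda$, this function has norm $4^{-N}$. Lemma 6 thus applies with $\ell=\lceil\sqrt N\rceil$. Denote its output, as functions of $\lambda$, by $\Gamma_1,p_1,r_1,f_1$.

In the variable $x=4\lambda$, the function $f_1$ has norm at most $2^{-N\sqrt N}\le N^{-c_1N}$, by (a). Lemma 6 now applies with $\ell=N$ and gives $\Gamma_2,p_2,r_2,f_2$. Put

$$
\Gamma:={\rm diag}(0,\Gamma_1,\Gamma_2),\qquad p:=(1,p_1^{\rm T},p_2^{\rm T})^{\rm T},\qquad r:=1+\lambda^{2N}+r_1+r_2 .
$$

Then

$$
r-p^{\rm T}\phi(\Gamma)p=f_2\ge0\ \text{ on }\mathbb R,\qquad f_2(\lambda)\le(4\lambda)^{N^2}\ \text{ for }|\lambda|\le\tfrac14. \tag{15}
$$

Let $F_1$ be a spectral factor of $\Gamma$ of order $O(N)$. Let $\Delta$ be a real Hurwitz polynomial with $|\Delta(i\lambda)|^2=r(\lambda)$. The column $F_2(i\lambda):=p(\lambda)/\Delta(i\lambda)$ is real-rational, stable and strictly proper. Its entries share one denominator, so its order is at most $\deg\Delta=O(N)$. The system

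$$
F:={\rm diag}\big([F_1\ \ F_2\ \ F_2],\ [F_1\ \ F_2\ \ {-F_2}]\big)
$$

has order at most $c_2N$, with an absolute constant $c_2$, and

$$
\Phi=I_2\otimes(\Gamma+2pp^{\rm T}/r),\qquad H=i\mathbf J\otimes\Gamma .
$$

The matrix $D_\theta$ depends on $H$ only through $H^2=I_2\otimes\Gamma^2$. Factoring out $e^{-\theta\Gamma}$, as in Vladimirov and Petersen (2022, Eq. (51)), gives

$$
D_\theta=I_2\otimes\Big[\Big(I-\frac{pp^{\rm T}}r\int_0^{2\theta}e^{t\Gamma}{\rm d}t\Big)e^{-\theta\Gamma}\Big],\qquad
d_\theta=e^{-2\theta{\rm Tr}\,\Gamma}\Big(1-\frac1r\int_0^{2\theta}p^{\rm T}e^{t\Gamma}p\,{\rm d}t\Big)^2 .
$$

The last bracket decreases strictly with $\theta$ and equals $f_2/r\ge0$ at $\theta=\frac12$. Every $\theta<\frac12$ is therefore admissible. By monotone convergence, (15) and $r\ge1$,

$$
\lim_{\theta\uparrow1/2}4\pi\Upsilon(\theta)\ge-2N^2\int_{-1/4}^{1/4}\ln|4\lambda|\,{\rm d}\lambda=N^2 .
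$$

On the other hand, Lemma 6(c) gives, for $\theta<\frac12$ and as $N\to\infty$,

$$
4\pi L(\theta)\le\int_{\mathbb R}\Big({\rm Tr}\,\Gamma+\frac{2|p|^2}r\Big){\rm d}\lambda\le\int_{\mathbb R}\frac{2\,{\rm d}\lambda}{1+\lambda^{2N}}+o(1)=4+o(1).
$$

Hence, $\Upsilon(\theta)>\frac15N^2L(\theta)$ for some $\theta<\frac12$.

Finally, $\|H\|=\|\Gamma\|\le N^{-3/2}$ and $|p|^2\le p^{\rm T}\phi(\Gamma)p\le r$. It follows that $\theta/\theta_0=\theta\sup\|\Phi\|<1+N^{-3/2}$. Take the largest even $N$ with $c_2N\le n$, and apply Lemma 2. $\blacksquare$

For the system constructed in this proof, $d_{1/2}$ has a zero of multiplicity at least $2N^2$ at $\lambda=0$. The classical determinant of a system of the same order has only $O(N)$ zeros in the whole plane. This difference limits rational approximations of the QEF rate.

**Corollary 1.** Take the OQHO and $\theta$ from Theorem 3, and let $a\ge1$. Suppose $d$ is rational of degree at most $2k$, with $0\le d\le1$ on $\mathbb R$ and $d(\infty)=1$, and

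$$
\frac1{4\pi}\int_{\mathbb R}(1-d)\le aL(\theta),\qquad-\frac1{4\pi}\int_{\mathbb R}\ln d\ge\frac{\Upsilon(\theta)}a. \tag{16}
$$

Then $k\ge c_0n^2/(\pi a^2)$. In particular, this lower bound holds for the order of any classical system with scaled mean square cost at most $aL(\theta)$ and entropy at least $\Upsilon(\theta)/a$. $\square$

*Proof.* By (4), $\Upsilon/a\le\pi kaL$, and Theorem 3 applies. For a classical system, take for $d$ the determinant in its entropy integral, as in the proof of Theorem 1. $\blacksquare$

By Lemma 1, the exact determinant $d_\theta$ satisfies both inequalities in (16) with $a=1$. Some condition like the first is needed, since a first-order system can have any positive entropy if its bandwidth is unrestricted. The corollary covers any truncation of the cascade of Vladimirov and Petersen (2022) whose mean square cost is comparable with that of the oscillator.

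## 7. An upper bound for all admissible parameters

It remains to show that $\Upsilon/L$ is bounded at all when only the order is fixed. We apply Lemma 3 to Maclaurin truncations of $d_\theta$, with the truncation order adapted to the size of the integrand.

**Theorem 4.** Let $\alpha:=6\pi n$. For every regular OQHO of order $n$ and every admissible $\theta$,

$$
\Upsilon(\theta)\le\alpha\,(12+7ne^{3\alpha+1})\,L(\theta).\qquad\square
$$

*Proof.* Put $f:=-\ln d_\theta\ge0$, $\psi:=\theta\,{\rm Tr}\,\Phi$ and $\beta(t):=|\{f>t\}|$. Since $\|H\|\le\|\Phi\|$, the entire function $z\mapsto d_{z\theta}=\sum_ja_jz^j$ is bounded in modulus by $e^{n\psi|z|}$.

The coefficient $a_j$ is a homogeneous polynomial of degree $j$ in the entries of $\Phi,H$. These entries have the common denominator $|\det(i\lambda I-A)|^2$. Hence, for $k\ge1$, the function $s_k:=\sum_{j<k}a_j$ is rational of degree at most $2nk$, and $s_k(\infty)=1$.

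Let $B_k:=\{ne^{3\alpha+1}\psi>k\}$. Outside $B_k$, the Cauchy estimates on $|z|=e^{3\alpha+1}$ give

$$
|d_\theta-s_k|\le2e^{-3\alpha k}.
$$

Apply (3) to $r:=e^{-\alpha k}/(2s_k)$. Outside $B_k$, the inequality $|r|>1$ implies $f>\alpha k$, while $f>3\alpha k$ implies $\ln|r|\ge\alpha k$. Therefore,

$$
\alpha k\,(\beta(3\alpha k)-|B_k|)\le\pi nk\,(\beta(\alpha k)+|B_k|),
$$

that is, $\beta(3\alpha k)\le\frac16\beta(\alpha k)+\frac76|B_k|$. Multiply by $3\alpha$ and sum over $k$. Since $\beta$ is nonincreasing,

$$
\int_{3\alpha}^\infty\beta\le\frac12\int_0^\infty\beta+\frac72\alpha ne^{3\alpha+1}\int_{\mathbb R}\psi .
$$

By Lemma 1, $f\le2\psi$ wherever $\psi\le\frac12$. Thus

$$
\int_0^{3\alpha}\beta=\int_{\mathbb R}\min(f,3\alpha)\le6\alpha\int_{\mathbb R}\psi .
$$

Adding the last two inequalities proves the theorem, because $\int_0^\infty\beta=4\pi\Upsilon$ is finite and $\int_{\mathbb R}\psi=4\pi L$. $\blacksquare$

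## 8. Conclusion

Below the classical threshold, the $\mathcal H_\infty$-entropy overestimates the frequency-domain QEF rate of a regular oscillator of order $n$ by a factor of at most $\pi n$. The same bound holds for the ratio of this rate to the scaled mean square cost, and the constant $\pi$ is optimal in both cases.

Just above the threshold, the latter ratio can grow at least quadratically in $n$. In the worst case, a classical substitute with comparable mean square cost must then have at least quadratic order, even for constant-factor accuracy. Over the whole admissible range, we have placed the supremum of the ratio between $c_0n^2$ and $e^{O(n)}$ for large $n$. Whether it is bounded by a polynomial in $n$ remains open.

## References

Borwein, P., Rakhmanov, E.A., and Saff, E.B. (1996). Rational approximation with varying weights I. *Constructive Approximation*, 12, 223–240.

Eremenko, A. and Yuditskii, P. (2012). Comb functions. *Contemporary Mathematics*, 578, 99–118.

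Krall, H.L. and Frink, O. (1949). A new class of orthogonal polynomials: the Bessel polynomials. *Transactions of the American Mathematical Society*, 65, 100–115.

Mustafa, D. and Glover, K. (1990). *Minimum Entropy $H_\infty$ Control*. Springer, Berlin.

Newman, D.J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 11–14.

Vladimirov, I.G. and Petersen, I.R. (2022). State-space computation of quadratic-exponential functional rates for linear quantum stochastic systems. arXiv:2201.10492.

Vladimirov, I.G. and Petersen, I.R. (2023). Quadratic-exponential coherent feedback control of linear quantum stochastic systems. arXiv:2308.03918.

Vladimirov, I.G., Petersen, I.R., and James, M.R. (2019). Frequency-domain computation of quadratic-exponential cost functionals for linear quantum stochastic systems. arXiv:1911.03031.

Vladimirov, I.G., Petersen, I.R., and James, M.R. (2021). Quadratic-exponential functionals of Gaussian quantum processes. arXiv:2103.09279.
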